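# Finite Horizon Q-learning Beyond the O.D.E: Learning Curve, Optimal Step-sizes and Sample Complexity on Random MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite horizon Q-learning is known to converge when the horizon $N$ is fixed. We determine what it computes on random Markov decision processes (MDPs) when the horizon is long. For every monotone step-size sequence, we give a formula for the expected Q-values whose error is bounded independently of $N$ and of the number of iterations. We then show that the best step-size sequence needs $(\kappa+o(1))N^2/\epsilon$ iterations to reach accuracy $\epsilon$. We identify $\kappa$ and show that a constant step-size attains it. For fixed $\epsilon$, dynamic programming needs the samples of only $O(N)$ iterations. The factor of the horizon that Q-learning is known to lose on specially built examples is therefore also lost on random MDPs.

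## 1 Introduction

A finite horizon MDP describes a controller that makes $N$ decisions and pays a cost for each. When the transition probabilities are unknown but can be sampled, Q-learning [2] estimates the optimal Q-values from the samples. Vivek and Bhatnagar [1] studied its finite horizon form, with stage-dependent transitions and costs. They proved almost sure convergence by the ordinary differential equation (O.D.E) method [3] and measured the error on random MDPs of several sizes. The O.D.E method fixes $N$ and lets the step-size vanish, so it does not predict these errors or their growth with $N$.

We briefly review the quantitative results, which mostly concern discounted problems. Step-sizes of order $1/m$ can be exponentially slow in the effective horizon $H$ [4, 5]. With suitable step-sizes, the worst-case number of iterations is $H^4/\epsilon^2$ up to logarithms, a factor $H$ above the minimax rate [6]. The lower bound in [6] comes from a specially built MDP. Its cause is the bias from optimizing over noisy estimates, discussed in [7, 8]. For a fixed MDP and a small constant step-size $\alpha$, this bias can have order $\sqrt\alpha$ when optimal actions are tied [9]. With unique optimal actions, the lasting effect of early errors is analysed in [10].

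These results concern either the worst MDP or one fixed MDP. To our knowledge, no exact description was available for a growing horizon. The contributions of this paper are the following.

- We find the learning curve (Theorem 1). An iteration with step-size $\alpha$ contributes $\alpha\lambda(\alpha)$ to the Q-values, and is forgotten after about $N$ units of O.D.E time. The function $\lambda$ is non-increasing, from the optimal cost per stage at $\alpha=0$ to the cost of a clairvoyant controller at $\alpha=1$.
- We compute $\kappa=-\lambda'(0)$ and show that the least error after $m$ iterations, over all step-size sequences, is asymptotic to $\kappa N^2/m$ (Theorems 2 and 3).
- We show that the loss per stage of the greedy policy vanishes at a rate independent of $N$. For constant step-sizes it is governed by the same $\kappa$ (Theorem 4).

We use two earlier ideas. Averaged iterations are related to sums of Bernoulli variables in [11]. The slow constant direction of Q-learning is separated from the other directions in [12].

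Section 2 describes random MDPs, and Section 3 gives an exact representation of the algorithm. Sections 4 and 5 prove the learning curve and the sample complexity. Section 6 treats the greedy policy and the step-size of [1], and Section 7 concludes.

## 2 Preliminaries

Let $S$ be a finite state space and $A(i)$ the finite set of actions in state $i$. We write $x=(i,a)$ for a feasible pair and call a function of $x$ a *table*. Stage $n$ has transition probabilities $p_n(x,j)$ and costs $g_n(x,j)\in[0,g_{\max}]$. The terminal cost $g_{\mathrm T}:S\to[0,g_{\max}]$ is fixed. Put
$$\bar g_n(x)=\sum_jp_n(x,j)g_n(x,j),\qquad P_nU(x)=\sum_jp_n(x,j)U(j).$$
For any table $Q$ we write $V(i)=\min_aQ(i,a)$, with the same indices and accents. Greedy policies break ties in a fixed order. The dynamic programming (DP) algorithm is
$$V_N^*=g_{\mathrm T},\qquad Q_n^*=\bar g_n+P_nV_{n+1}^*,\quad n<N.\tag{1}$$

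In a *random MDP*, the pairs $(p_n,g_n)$ are i.i.d. over $n$. Given the MDP, the samples $\eta_n^m(x)\sim p_n(x,\cdot)$ are independent over $n$, $m$ and $x$. We define these variables for all $n,m\in\mathbb Z$. As a random object, "stage $n$" consists of $p_n$, $g_n$ and all the samples $\eta_n^m$. The expectation $E$ is over both the MDP and the samples.

**Assumption 1.** There is a state $o$ such that $\min_xp_0(x,o)>0$ with positive probability.

This holds for dense random MDPs. It also holds for sparse ones in which each pair draws its successors independently and uniformly, the so-called Garnet models (cf. [13]).

Positive constants $C,c$ and implied constants may depend on $S$, $A$, $g_{\max}$ and the law of $(p_0,g_0)$. They do not depend on $N$, $m$ or the step-sizes. We write $\|\cdot\|$ for the max norm, and
$$\operatorname{sp}(U)=\max U-\min U,\qquad [U]_q=\big(E\operatorname{sp}(U)^q\big)^{1/q}.$$
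Note that $\operatorname{sp}(V-V')\le\operatorname{sp}(Q-Q')$. Fix $\theta\in(0,1)$ with $\theta\ge1-E\prod_xp_0(x,o)$.

**Lemma 1.** Let $U:S\to\mathbb R$ be random and independent of stage $n$. For $q\ge1$, both $[U\circ\eta_n^m]_q$ and $[P_nU]_q$ are at most $\theta^{1/q}[U]_q$.

*Proof.* With probability at least $1-\theta$, independently of $U$, all the $\eta_n^m(x)$ equal $o$. The span of $U\circ\eta_n^m$ is then zero, and otherwise it is at most $\operatorname{sp}(U)$. The second bound follows from Jensen's inequality, since $P_nU=E[U\circ\eta_n^m\mid p_n,U]$. ∎

**Proposition 1.** There are tables $\bar Q_n$ with smallest entry zero, each the same function of $(p_{n'},g_{n'})_{n'\ge n}$, such that $\bar Q_n-\bar g_n-P_n\bar V_{n+1}$ is constant in $x$ and
$$[\bar Q_n]_4\le C,\qquad [Q_n^*-\bar Q_n]_4\le C\theta^{(N-n)/4}.\tag{2}$$
Let $\bar\pi$ be their greedy policy. Given the MDP, its state distribution at stage $n$ converges to a limit $d_n$ as the starting stage tends to $-\infty$. With $\lambda_0=E\sum_id_0(i)\bar g_0(i,\bar\pi_0(i))$,
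$$EQ_0^*(x)=N\lambda_0+O(1).\tag{3}$$

*Proof.* Lemma 1 gives $[Q_n^*]_4\le g_{\max}+\theta^{1/4}[V_{n+1}^*]_4$, so $[Q_n^*]_4\le C$. It also shows that the solutions of (1) for horizons $N<N'$ differ by at most $C\theta^{(N-n)/4}$ in $[\cdot]_4$. After we subtract their smallest entries, they therefore converge in $L^4$. The limit is $\bar Q_n$.

Under any policy, stage $n$ multiplies the total variation distance between two state distributions by at most $1-\min_xp_n(x,o)$. These factors are i.i.d. with mean at most $\theta$, so $d_n$ exists.

The policy $\bar\pi$ is optimal for the terminal cost $\bar V_N$. By stationarity, its expected cost from $d_0$ is $N\lambda_0+O(1)$. Since $E\|\bar V_N-g_{\mathrm T}\|$ and $[Q_0^*]_1$ are bounded, (3) follows. ∎

## 3 Finite Horizon Q-learning and its Backward Clock

Let $\alpha_0,\alpha_1,\ldots\in[0,1]$ be deterministic step-sizes. The algorithm of [1] starts from $Q_n^0=0$ and keeps $V_N^m=g_{\mathrm T}$. At iteration $m$ it sets, for all $n<N$ and all $x$,
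$$Q_n^{m+1}(x)=(1-\alpha_m)Q_n^m(x)+\alpha_m\big(g_n(x,\eta_n^m(x))+V_{n+1}^m(\eta_n^m(x))\big).\tag{4}$$
Put $w_{m,k}=\alpha_k\prod_{k<l<m}(1-\alpha_l)$ and $\beta_m=\prod_{0\le l<m}(1-\alpha_l)$. Then $\sum_kw_{m,k}=1-\beta_m$ and
$$Q_n^m(x)=\sum_{k=0}^{m-1}w_{m,k}\big(g_n(x,\eta_n^k(x))+V_{n+1}^k(\eta_n^k(x))\big).\tag{5}$$
Let $\hat Q_n^m$ denote the same recursion run on all $n\in\mathbb Z$, with no terminal stage. Induction in (5), using Lemma 1, gives
$$[Q_n^m]_4\le C,\qquad[\hat Q_n^m]_4\le C,\qquad[Q_n^m-\hat Q_n^m]_4\le C\theta^{(N-n)/4}.\tag{6}$$

The weights have a probabilistic meaning. Mark each iteration $k\ge0$ independently with probability $\alpha_k$, and write $\mathsf P$ for the law of the marks. Let $T_0=m$. Let $T_n$ be the $n$th marked iteration counting backwards from $m-1$, with $T_n=-1$ if there is none. This *backward clock* is a Markov chain that moves from $k$ to $t\ge0$ with probability $w_{k,t}$. Define
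$$v_l(m)=\sum_{k\ge0}\mathsf P(T_{l+1}=k)^2,\qquad\omega_k=\mathsf P(\text{fewer than }N\text{ of }k+1,\ldots,m-1\text{ are marked}).$$
The window $\omega_k$ is non-decreasing in $k$, and $\sum_{n=1}^N\mathsf P(T_n=k)=\alpha_k\omega_k$. It is a smoothed indicator of $\alpha_{k+1}+\cdots+\alpha_{m-1}<N$.

**Proposition 2.** Let a deterministic Markov policy $\pi$ and an initial distribution $\nu_0$ be functions of the MDP alone. Let $\nu_n$ be the resulting state distributions, and put
$$f_n=\sum_i\nu_n(i)\bar g_n(i,\pi_n(i)),\qquad\Gamma_n^k(i)=Q_n^k(i,\pi_n(i))-V_n^k(i)\ge0.$$
Then
$$\langle\nu_0,V_0^m\rangle=\sum_{n=0}^{N-1}\mathsf P(T_{n+1}\ge0)f_n+\mathsf P(T_N\ge0)\langle\nu_N,g_{\mathrm T}\rangle-\sum_{n=0}^{N-1}\sum_{k\ge0}\mathsf P(T_n=k)\langle\nu_n,\Gamma_n^k\rangle+W,$$
where $EW=0$ and $EW^2\le C\sum_{l<N}v_l(m)$.

*Proof.* For $x=(i,\pi_n(i))$, let $e_n^k(i)$ be the bracket in (5) minus $\bar g_n(x)+P_nV_{n+1}^k(x)$. Then
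$$\langle\nu_n,V_n^m\rangle=\sum_kw_{m,k}\big(f_n+\langle\nu_{n+1},V_{n+1}^k\rangle+\langle\nu_n,e_n^k\rangle\big)-\langle\nu_n,\Gamma_n^m\rangle.$$
Iterating gives the identity, with $W=\sum_{n,k}\mathsf P(T_{n+1}=k)\langle\nu_n,e_n^k\rangle$.

Each $e_n^k$ is centred given everything except $\eta_n^k$. No other $e_{n'}^{k'}$ with $n'\ge n$ involves $\eta_n^k$. The terms of $W$ are therefore centred and uncorrelated, and (6) bounds $E\|e_n^k\|^2$. ∎

## 4 Proof of the Learning Curve

This section uses only Assumption 1. We need the Efron–Stein inequality [14]: if $F$ is a function of independent variables and $F^{(n)}$ is obtained by resampling the $n$th, then $\operatorname{Var}F\le\frac12\sum_nE(F-F^{(n)})^2$.

Put $Y_n^m=\hat Q_n^m-\bar Q_n$. Modulo tables that are constant in $x$,
$$Y_n^{m+1}=(1-\alpha_m)Y_n^m+\alpha_m\big(\xi_n^m+D_{n+1}^m\circ\eta_n^m\big),\tag{7}$$
where $D_n^m(i)=\min_a(\bar Q_n+Y_n^m)(i,a)-\bar V_n(i)$ and
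$$\xi_n^m(x)=g_n(x,\eta_n^m(x))+\bar V_{n+1}(\eta_n^m(x))-\bar g_n(x)-P_n\bar V_{n+1}(x).$$
Given the MDP, the $\xi_n^m(x)$ are independent, centred and bounded by $g_{\max}+\operatorname{sp}(\bar V_{n+1})$.

Every solution of (7) used below is stationary in $n$, and its $n$th table depends only on stages $n,n+1,\ldots$ We omit $n$ inside $[\cdot]_q$ where convenient. Let $\gamma=(1-\theta^{1/4})/2$. By Lemma 1, two solutions that use the same step-size at iteration $m$ satisfy
$$[Y^{m+1}-Y'^{\,m+1}]_1\le(1-2\gamma\alpha_m)[Y^m-Y'^{\,m}]_1.\tag{8}$$

We measure the size of the recent steps by
$$u_0=1,\qquad u_{m+1}=(1-\gamma\alpha_m)u_m+\alpha_m^2.$$
Note that $v_0(m+1)=(1-\alpha_m)^2v_0(m)+\alpha_m^2$. Induction gives $u_m\le1/\gamma$, $v_0(m)\le u_m$ and $\beta_m\le u_m^2$. For $0<s\le1$ we have $u_{m+1}^s\ge(1-\gamma\alpha_m)u_m^s$, so induction also gives
$$b_0\le K,\quad b_{m+1}\le(1-2\gamma\alpha_m)b_m+K\alpha_mu_m^s\quad\Longrightarrow\quad b_m\le(K/\gamma)u_m^s.\tag{9}$$

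**Lemma 2.** Both $[Y_n^m]_4$ and $[Q_n^m-Q_n^*]_4$ are at most $C\sqrt{u_m}$.

*Proof.* Let $Z_n^m=\sum_kw_{m,k}\xi_n^k$. Expanding the fourth moment given the MDP shows that $[Z^m]_4\le C\sqrt{v_0(m)}$. By (7) and Lemma 1, $b_m=\sup_n[Y_n^m-Z_n^m]_4$ satisfies
$$b_{m+1}\le(1-\alpha_m)b_m+\alpha_m\theta^{1/4}\big(b_m+C\sqrt{u_m}\big).$$
Now apply (9). The same argument works for $Q_n^m-Q_n^*$, with $V^*$ in place of $\bar V$ and zero error at stage $N$. ∎

For a table $y$, define
$$M_n(y)(i)=(\bar Q_n+y)(i,\bar\pi_n(i))-\min_a(\bar Q_n+y)(i,a)\ge0.$$
This is the apparent saving from leaving the optimal action. We have $M_n(0)=0$ and $\|M_n(y)-M_n(y')\|\le\operatorname{sp}(y-y')$. Put
$$\mu_k=E\langle d_0,M_0(Y_0^k)\rangle.$$
This number lies in $[0,C]$ and does not depend on $N$.

**Proposition 3.** For all step-sizes,
$$EQ_0^m(x)=\sum_{k<m}\alpha_k\omega_k(\lambda_0-\mu_k)+O(1).$$

*Proof.* Apply Proposition 2 with $\pi=\bar\pi$ and $\nu_n=d_n$, so that $Ef_n=\lambda_0$. By (6) and stationarity, $E\langle d_n,\Gamma_n^k\rangle=\mu_k+O(\theta^{(N-n)/4})$, and these errors are summable in $n$. Shifting the last sum from $0\le n<N$ to $1\le n\le N$ changes it by $O(1)$. Finally, $|Q_0^m(x)-\langle d_0,V_0^m\rangle|\le\operatorname{sp}(Q_0^m)$. ∎

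**Lemma 3.** For each $\alpha\in[0,1]$, equation (7) with constant step-size $\alpha$ has a solution $Y^{m,\alpha}$ that is stationary in $m\in\mathbb Z$. These solutions satisfy $Y^{m,0}=0$ and
$$[Y^{m,\alpha}-Y^{m,\alpha'}]_1\le C\,|\sqrt\alpha-\sqrt{\alpha'}|.$$

*Proof.* For $\alpha>0$, start the algorithm at iteration $-r$ and let $r\to\infty$. By (8), the errors converge in $[\cdot]_1$ to a stationary solution. Since $u_m\to\alpha/\gamma$, Lemma 2 gives $[Y^{m,\alpha}]_1\le C\sqrt\alpha$. This proves the bound when one step-size is zero.

Let $0<\alpha<\alpha'$ and $w_j^\alpha=\alpha(1-\alpha)^j$. Modulo constants,
$$Y_n^{0,\alpha}=\sum_{j\ge0}w_j^\alpha\big(\xi_n^{-1-j}+D_{n+1}^{-1-j,\alpha}\circ\eta_n^{-1-j}\big).$$
Subtract the same formula for $\alpha'$ and use Lemma 1. This gives
$$(1-\theta)[Y^{0,\alpha}-Y^{0,\alpha'}]_1\le C\|w^\alpha-w^{\alpha'}\|_{\ell^2}+C\sqrt\alpha\,\|w^\alpha-w^{\alpha'}\|_{\ell^1}.$$
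The derivative $\partial_sw_j^s=(1-s)^j-js(1-s)^{j-1}$ is at most $1$ in absolute value and has $\ell^1$ norm at most $2/s$. Its $\ell^2$ norm is thus at most $\sqrt{2/s}$. Integrating over $s\in[\alpha,\alpha']$ proves the claim. ∎

Define $\mu(\alpha)=E\langle d_0,M_0(Y_0^{0,\alpha})\rangle$ and $\lambda(\alpha)=\lambda_0-\mu(\alpha)$. For a constant step-size, (8) gives
$$|\mu_k-\mu(\alpha)|\le Ce^{-2\gamma\alpha k}.\tag{10}$$

We can now state the first main result.

**Theorem 1 (learning curve).** Under Assumption 1, for every $N$, $m$, $x$ and every step-size sequence,
$$\Big|EQ_0^m(x)-\sum_{k<m}\alpha_k\lambda(\alpha_k)\,\omega_k\Big|\le C\Big(1+\sum_{k=1}^{m-1}|\sqrt{\alpha_k}-\sqrt{\alpha_{k-1}}|\Big),\tag{11}$$
and $\operatorname{Var}Q_0^m(x)\le CN$. The right side of (11) is at most $2C$ for monotone step-sizes. The function $\lambda$ is non-increasing and Lipschitz in $\sqrt\alpha$, and $\lambda(0)=\lambda_0$.

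*Proof.* Let $\delta_k=[Y^k-Y^{k,\alpha_k}]_1$, so that $|\mu_k-\mu(\alpha_k)|\le\delta_k$. We may take $\alpha_m=\alpha_{m-1}$. By (8) and Lemma 3,
$$\delta_{k+1}\le(1-2\gamma\alpha_k)\delta_k+C|\sqrt{\alpha_{k+1}}-\sqrt{\alpha_k}|.$$
Summing bounds $\sum_{k<m}\alpha_k\delta_k$ by the right side of (11), and Proposition 3 then gives (11). The Lipschitz property follows from Lemma 3.

For the variance, resample stage $n$. By (5), $Q_n^k$ changes in max norm by at most $\sum_tw_{k,t}(g_{\max}+\operatorname{sp}(V_{n+1}^t))$. This has $L^2$ norm at most $C$ for every $k$. By (5) again, the bound passes unchanged to all earlier stages. Now apply the Efron–Stein inequality.

For monotonicity, let $0<\alpha'<\alpha$ and let $Q^m$ use step-size $\alpha'$. Let $\tilde Q^m$ use the same samples and step-size $\alpha$, but execute each iteration only with probability $\alpha'/\alpha$, independently. Write $E'$ for the average over these choices. Then
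$$E'\tilde Q_n^{m+1}(x)=(1-\alpha')E'\tilde Q_n^m(x)+\alpha'\big(g_n(x,\eta_n^m(x))+E'\tilde V_{n+1}^m(\eta_n^m(x))\big).$$
The mean of a minimum is at most the minimum of the means, so $E'\tilde Q^m\le Q^m$ by induction. Given the choices, $\tilde Q$ has the law of an ordinary run with step-size $\alpha$. Letting $m\to\infty$ in (11) gives $N\lambda(\alpha)-C\le N\lambda(\alpha')+C$. Now let $N\to\infty$. ∎

Theorem 1 yields a deterministic long-horizon limit. Let $\alpha_k=\alpha(k/N)$ for a continuously differentiable function $\alpha(\cdot)$ with values in $(0,1]$. The law of large numbers for the marks gives, in $L^2$,
$$\frac1NQ_0^{\lfloor Nt\rfloor}(x)\longrightarrow\int_0^t\alpha(s)\lambda(\alpha(s))\,\mathbf 1\Big\{\int_s^t\alpha(s')\,ds'<1\Big\}\,ds.$$
For $\alpha=1$ and $m\ge N$, recursion (4) solves a deterministic problem with one sampled successor per stage and pair. Thus $\lambda(1)$ is the cost per stage of a controller that knows every transition in advance.

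## 5 Proof of the Sample Complexity

We now assume that the costs have a continuous random part.

**Assumption 2.**

1. $g_n(x,j)=h_n(x)+z_n(x,j)$ with $z_n\ge0$. The $h_n(x)$ are independent, uniform on $[0,1]$, and independent of $(p_n,z_n)$.
2. The state $o$ has at least two actions. The rows $(p_n(o,a,\cdot),z_n(o,a,\cdot))$, $a\in A(o)$, are i.i.d., and $p_n(o,a,\cdot)$ is not almost surely a point mass.

Both assumptions hold for dense and Garnet models with uniform costs, at least two actions and at least two successors per pair.

We also need Le Cam's inequality [15]: for a sum of independent Bernoulli$(\alpha_k)$ variables, the probability of any event differs from that under the Poisson law of the same mean by at most $\sum_k\alpha_k^2$.

### 5.1 Near ties

Let $\mathcal F_n$ be generated by $p_n$, $z_n$, the samples of stage $n$, and all later stages. It is independent of $h_n$. Up to a constant, $\bar Q_n=h_n+r_n$, where
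$$r_n(x)=\sum_jp_n(x,j)\big(z_n(x,j)+\bar V_{n+1}(j)\big)$$
is $\mathcal F_n$-measurable. The tables $Q_n^*-h_n$ and $\hat Q_n^m-(1-\beta_m)h_n$ are also $\mathcal F_n$-measurable.

Let $Q$ be $\bar Q_n$, $Q_n^*$, or $\hat Q_n^m$ with $\beta_m\le1/2$. Given $\mathcal F_n$, two entries of $Q$ at the same state are within $\delta$ of each other with probability at most $C\delta$. Taking $\delta=\theta^{\ell/5}$ and using Markov's inequality, we get for any random table $Q'$
$$[Q-Q']_4\le C\theta^{\ell/4}\quad\Longrightarrow\quad\Pr(\text{the greedy actions of }Q\text{ and }Q'\text{ differ})\le C'\theta^{\ell/5}.\tag{12}$$

The distribution $d_n$ is a function of $\bar V_n$, modulo constants, and of the earlier stages. Average $d_n(i)$ over the earlier stages and over $h_n(j,\cdot)$ for $j\ne i$. The result is a function $\Psi_i(s)\in[0,1]$ of $s=\min_a(h_n+r_n)(i,a)$, and this function is determined by $r_n$. Since $d_n(o)\ge\min_xp_{n-1}(x,o)$, we have $\Psi_o\ge1-\theta$.

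Let $f$ and $\bar F$ be the density and the tail function of the uniform law on $[0,1]$. For $a\ne b$ in $A(i)$ and $t\ge0$, put
$$\rho_n^t(i,a,b)=\int\Psi_i(s)\,f(s-r_n(i,a))\,f(s+t-r_n(i,b))\prod_{e\ne a,b}\bar F(s-r_n(i,e))\,ds.$$
Integrating over $h_n(i,\cdot)$ shows that, for $\varphi\ge0$,
$$E\big[d_n(i)\mathbf 1\{\bar\pi_n(i)=a\}\,\varphi(\bar Q_n(i,b)-\bar Q_n(i,a))\mid\mathcal F_n\big]=\int_0^\infty\varphi(t)\rho_n^t(i,a,b)\,dt.\tag{13}$$
We have $0\le\rho_n^t\le1$ and $|\rho_n^t-\rho_n^0|\le2t$, and $\rho_n^0$ is symmetric in $a,b$. Define a quadratic form, which depends on the MDP alone, by
$$B_n(y)=\frac12\sum_i\sum_{\{a,b\}\subseteq A(i)}\rho_n^0(i,a,b)\big(y(i,a)-y(i,b)\big)^2.$$
Let $G_n(y)(i)=\bar Q_n(i,a^y)-\bar V_n(i)$, where $a^y$ is greedy for $\bar Q_n+y$ at $i$. This is the true cost of the choice whose apparent saving is $M_n(y)(i)$.

**Lemma 4.** Let $y$ be $\mathcal F_n$-measurable, and let $F$ be $M_n(y)$ or $G_n(y)$. Then
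$$E[\|F\|^2\mid\mathcal F_n]\le C\operatorname{sp}(y)^3,\qquad E[\langle d_n,F\rangle\mid\mathcal F_n]=B_n(y)+O(\operatorname{sp}(y)^3).$$

*Proof.* Put $\delta=\operatorname{sp}(y)$. Then $0\le F(i)\le\delta$, and $F(i)=0$ unless a second entry of $\bar Q_n(i,\cdot)$ is within $\delta$ of the smallest. This gives the first bound.

Write $a=\bar\pi_n(i)$, $t_b=\bar Q_n(i,b)-\bar Q_n(i,a)$ and $\Delta_{ab}=y(i,a)-y(i,b)$. Unless two of the $t_b$ with $b\ne a$ are at most $\delta$, we have almost surely
$$M_n(y)(i)=\sum_{b\ne a}(\Delta_{ab}-t_b)_+,\qquad G_n(y)(i)=\sum_{b\ne a}t_b\mathbf 1\{t_b<\Delta_{ab}\}.$$
The exceptional event has conditional probability $O(\delta^2)$, and all these quantities are $O(\delta)$. In either sum, (13) shows that the ordered pair $(a,b)$ contributes $\frac12\rho_n^0(i,a,b)(\Delta_{ab})_+^2+O(\delta^3)$. Summing over pairs and states gives $B_n(y)$. ∎

### 5.2 The bias per stage

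Let $(H_ny)(x)=\sum_jp_n(x,j)\,y(j,\bar\pi_{n+1}(j))$. Define
$$\kappa_l=E\,B_0(H_0\cdots H_{l-1}\xi_l^0),\qquad\kappa=\sum_{l\ge0}\binom{2l}{l}\frac{\kappa_l}{2^{2l+1}}.\tag{14}$$
The number $\kappa_l$ measures how strongly noise $l$ stages ahead affects a near tie. Lemma 1 gives $0\le\kappa_l\le C\theta^l$.

**Proposition 4.** For all step-sizes, $\mu_m\le Cu_m$, $E\|M_n(Y_n^m)\|^2\le Cu_m^{3/2}$, and
$$\mu_m=\sum_{l\ge0}\kappa_lv_l(m)+O(u_m^{5/4}).$$

*Proof.* The table $y_n^m=\sum_kw_{m,k}(\xi_n^k+D_{n+1}^k\circ\eta_n^k)$ is $\mathcal F_n$-measurable. Modulo constants, $Y_n^m=y_n^m-\beta_m\bar Q_n$. Since $\beta_m\le u_m^2$, Lemma 2 gives $[y^m]_4\le C\sqrt{u_m}$. Lemma 4 then gives the first two claims, together with
$$\mu_m=EB_0(y_0^m)+O(u_m^{3/2}).\tag{15}$$

We compare $Y$ with the linear recursion
$$L_n^0=0,\qquad L_n^{m+1}=(1-\alpha_m)L_n^m+\alpha_m(\xi_n^m+H_nL_{n+1}^m).$$
Put $\zeta_n^m=\sum_kw_{m,k}(D_{n+1}^k\circ\eta_n^k-P_nD_{n+1}^k)$. Its terms are uncorrelated. Writing $\Pi_k=\prod_{k<l<m}(1-\alpha_l)$, we have $\Pi_ku_k\le2u_m$ and $\sum_k\alpha_k^2\Pi_k\le u_m$. Therefore
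$$[\zeta^m]_2^2\le C\sum_k\alpha_k^2\Pi_k^2u_k\le Cu_m^2.$$
Since $D_n^m(i)=Y_n^m(i,\bar\pi_n(i))-M_n(Y_n^m)(i)$, the remainder $R=Y-L-\zeta$ satisfies, modulo constants,
$$R_n^{m+1}=(1-\alpha_m)R_n^m+\alpha_m\big(H_nR_{n+1}^m+H_n\zeta_{n+1}^m-P_nM_{n+1}(Y_{n+1}^m)\big).$$
Lemma 1 and (9) give $[R^m]_2\le Cu_m^{3/4}$, and hence $[y^m-L^m]_2\le Cu_m^{3/4}$. By the Cauchy–Schwarz inequality, $E|B_0(y_0^m)-B_0(L_0^m)|\le Cu_m^{5/4}$.

Finally,
$$L_0^m=\sum_{l\ge0}\sum_{k\ge0}\mathsf P(T_{l+1}=k)\,H_0\cdots H_{l-1}\xi_l^k.$$
Given the MDP, these terms are independent and centred. Thus $EB_0(L_0^m)=\sum_l\kappa_lv_l(m)$. ∎

Proposition 4 identifies $\mu_m$ only when the recent steps are small. The next lemma shows that large steps cannot avoid the bias.

**Lemma 5.** Let $\Sigma=\sum_{k<m}\alpha_k^2\omega_k$. For all step-sizes,
$$\sum_{k<m}\alpha_k\omega_ku_k\le C(1+\Sigma),\qquad\Sigma\le C\Big(1+\sum_{k<m}\alpha_k\omega_k\mu_k\Big).$$

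*Proof.* We have
$$\gamma\alpha_ku_k=u_k-u_{k+1}+\alpha_k^2,\qquad2\alpha_kv_0(k)\ge v_0(k)-v_0(k+1)+\alpha_k^2.$$
Multiply by $\omega_k$ and sum by parts. As $\omega$ is monotone and $u,v_0$ are bounded, we obtain the first claim and
$$\sum_k\alpha_k\omega_kv_0(k)\ge\Sigma/2-C.\tag{16}$$

Choose a row in the support of the row law at $o$ that gives positive probability to two states $j\ne j'$. Choose $K_0$ with $\Pr(\operatorname{sp}(\bar V_1)>K_0)\le1/4$. Let $\mathcal A\in\mathcal F_0$ be the event that $\operatorname{sp}(\bar V_1)\le K_0$ and that all rows of stage $0$ at $o$ lie in a small neighbourhood of the chosen row.

If the neighbourhood is small enough, then on $\mathcal A$ the numbers $r_0(o,\cdot)$ differ by at most $1/4$, and every row at $o$ gives probability at least $c$ to both $j$ and $j'$. Restrict the integral defining $\rho$ to $s-\max_er_0(o,e)\in[0,1/4]$. This shows that on $\mathcal A$ we have $\rho_0^t(o,a,b)\ge c$ for $t\le1/4$ and all $a\ne b$.

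Fix $a\ne b$ and let $\Delta=y_0^k(o,a)-y_0^k(o,b)$. Apply (13) to both orders of the pair. For every $K\ge1$,
$$\mu_k+C\beta_k\ge c\,E\big[\mathbf 1_{\mathcal A}\min(\Delta^2,\tfrac1{16})\big]\ge\frac{c}{16K}\Big(E[\mathbf 1_{\mathcal A}\Delta^2]-\frac{E\Delta^4}{K}\Big).\tag{17}$$
Here $E\Delta^4\le Cu_k$. On $\mathcal A$, the variance of $\Delta$ given the MDP and the later stages is at least $c\sum_{t<k}w_{k,t}^2\sigma_t^2$, where
$$\sigma_t=z_0(o,a,j)-z_0(o,a,j')+\hat V_1^t(j)-\hat V_1^t(j').$$
If $\beta_t\le1/2$, then $\hat V_1^t(j)$ has density at most $2|A(j)|$ given all the randomness except $h_1(j,\cdot)$. So, given stage $0$, we have $|\sigma_t|\ge c$ with probability at least $3/4$. It follows that $E[\mathbf 1_{\mathcal A}\sigma_t^2]\ge c$, and
$$E[\mathbf 1_{\mathcal A}\Delta^2]\ge c\Big(v_0(k)-\sum_{t<k:\ \beta_t>1/2}w_{k,t}\Big).$$

Multiply (17) by $\alpha_k\omega_k$ and sum. Since $\sum_k\alpha_k\beta_k\le1$ and $\sum_{k>t}\alpha_kw_{k,t}\le\alpha_t$, the terms involving $\beta$ have bounded sums. With (16) and the first claim, this gives
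$$CK\Big(1+\sum_k\alpha_k\omega_k\mu_k\Big)\ge c\Sigma-C-C(1+\Sigma)/K.$$
Taking $K$ to be a large constant proves the second claim. ∎

**Theorem 2.** Under Assumptions 1 and 2, $0<\kappa<\infty$ and $\lambda(\alpha)=\lambda_0-\kappa\alpha+o(\alpha)$ as $\alpha\to0$.

*Proof.* Use a constant step-size and let $m\to\infty$. Then $u_m\to\alpha/\gamma$ and $\mu_m\to\mu(\alpha)$. Also $v_l(m)/\alpha$ increases to
$$\alpha\sum_{j\ge0}\Pr(\mathrm{Bin}(j,\alpha)=l)^2\le1.$$
Put $\phi_l(s)=e^{-s}s^l/l!$. For $\alpha\le1/2$, the binomial probability is at most $2^l\phi_l(j\alpha)$. By the Poisson limit and dominated convergence, the last display tends as $\alpha\to0$ to
$$\int_0^\infty\phi_l(s)^2\,ds=\binom{2l}{l}2^{-2l-1}.$$
Proposition 4 now gives $\mu(\alpha)/\alpha\to\kappa$. Letting $m\to\infty$ in Lemma 5 gives $N\alpha\le C(1+N\mu(\alpha))$ for every $N$, so $\kappa>0$. ∎

For example, take uniform transitions, $z=0$ and $A$ actions per state. Then $\kappa_l=0$ for $l\ge1$ and $\rho^0=1/(|S|(A-1))$, so
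$$\kappa=\Big(1-\frac1{|S|}\Big)\frac{A^2}{4(A+1)^2(A+2)}.$$

### 5.3 The best step-sizes

**Theorem 3 (sample complexity).** Let Assumptions 1 and 2 hold, and let $N\to\infty$ with $m/N\to\infty$ and $m=O(N^2)$.

(a) Uniformly over all step-sizes $\alpha_0,\ldots,\alpha_{m-1}\in[0,1]$,
$$E\|Q_0^m-Q_0^*\|\ge(\kappa-o(1))\frac{N^2}{m}.$$

(b) For the constant step-size $\alpha=(1+N^{-1/4})N/m$,
$$\frac{m}{N^2}\|Q_0^m-Q_0^*\|\to\kappa\quad\text{in }L^1.$$

Consequently, if $\epsilon$ is bounded away from zero and $\epsilon=o(N)$, the least number of iterations with which some step-size sequence achieves $E\|Q_0^m-Q_0^*\|\le\epsilon$ is $(\kappa+o(1))N^2/\epsilon$.

*Proof.* Put $\bar\alpha=N/m$ and $\ell=\lceil N^{1/4}\rceil$. Then $\bar\alpha\to0$, the quantity $N\bar\alpha$ is bounded away from zero, and $\ell\sqrt{\bar\alpha}=o(N\bar\alpha)$. Constants in this proof may also depend on $\sup m/N^2$.

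*Decomposition.* Apply Proposition 2 to the optimal policy $\pi^*$, with $\nu_0=d_0$. This gives
$$\langle d_0,V_0^*-V_0^m\rangle=I+\sum_{n=0}^{N-1}\Xi_n-W,\qquad\Xi_n=\sum_{k\ge0}\mathsf P(T_n=k)\langle\nu_n,\Gamma_n^k\rangle\ge0,\tag{18}$$
where $0\le I\le CN\,\mathsf P(T_N<0)$.

By (2) and (12), $\pi^*$ and $\bar\pi$ agree at all stages up to $N-\ell$, except with probability $C\theta^{\ell/5}$. Hence (6) and the Cauchy–Schwarz inequality give, for $n\le N-\ell$ and all $k$,
$$E\big|\langle\nu_n,\Gamma_n^k\rangle-\langle d_n,M_n(Y_n^k)\rangle\big|^2\le Ce^{-c\ell}.\tag{19}$$
For the remaining $n$, Lemma 2 gives $E\langle\nu_n,\Gamma_n^k\rangle\le C\sqrt{u_k}$.

*Proof of (b).* Let $k_0=\lceil\sqrt N/\alpha\rceil$. The expected number of marks in $[k_0,m)$ is at least $N+N^{3/4}-\sqrt N-1$. A Chernoff bound gives $\mathsf P(T_N<k_0)\le e^{-c\sqrt N}$. For $k\ge k_0$ we have $u_k\le C\alpha$, and $\mu_k=(\kappa+o(1))\alpha$ by (10) and Theorem 2.

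It follows that $I=o(1)$ and that the stages $n>N-\ell$ contribute $O(\ell\sqrt\alpha)$ in mean. It also follows that
$$\sum_{n\le N-\ell}E\,\Xi_n=(\kappa+o(1))N\bar\alpha.$$
For $\alpha\le1/2$ we have the standard bound $\max_j\Pr(\mathrm{Bin}(j,\alpha)=l)\le C/\sqrt{l+1}$. Thus $v_l(m)\le C\alpha/\sqrt{l+1}$ and $E|W|\le C\ell\sqrt\alpha$.

It remains to show that $\sum_{n\le N-\ell}\Xi_n$ concentrates. Consider the problem consisting only of stages $n-\ell,\ldots,n+\ell-1$, started at $o$ and ended by $g_{\mathrm T}$. Define $\Xi_n'$ with the same clock weights as $\Xi_n$, but with the iterates and optimal policy of this problem. The argument for (19), together with the total variation contraction in Proposition 1, gives $E(\Xi_n-\Xi_n')^2\le Ce^{-c\ell}$.

The $\Xi_n'$ are $2\ell$-dependent, and $E(\Xi_n')^2\le C\alpha^{3/2}$ by (19) and Proposition 4. Their sum therefore has variance at most $CN\ell\alpha^{3/2}=o((N\bar\alpha)^2)$. So (18), divided by $N\bar\alpha$, tends to $\kappa$ in $L^1$. This proves (b), since $[Q_0^m-Q_0^*]_1\le C\sqrt\alpha$.

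*Proof of (a).* We may assume that the expected error is at most $2\kappa N\bar\alpha$. By (3) and Proposition 3,
$$\lambda_0\Big(N-\sum_k\alpha_k\omega_k\Big)+\sum_k\alpha_k\omega_k\mu_k\le CN\bar\alpha.$$
Both terms are nonnegative, and $\lambda_0>0$. With Lemma 5 this gives
$$\sum_k\alpha_k\omega_k=N-o(N),\qquad\Sigma\le CN\bar\alpha,\qquad\sum_k\alpha_k\omega_ku_k\le CN\bar\alpha.\tag{20}$$

Fix $R\ge1$. Let $\tau_k=\alpha_0+\cdots+\alpha_{k-1}$ and $\mathcal I_t=\{k:t\le k<m,\ \tau_k-\tau_t\le R\}$. Call $t<m$ *good* if
$$\tau_m-\tau_t>R\qquad\text{and}\qquad u_t+\sum_{k\in\mathcal I_t}\alpha_k^2\le\sqrt{\bar\alpha}.$$
Because $\omega$ is non-decreasing, $\sum_t\alpha_t\omega_t\sum_{k\in\mathcal I_t}\alpha_k^2\le(R+1)\Sigma$. By (20) and Markov's inequality, the sum of $\alpha_t\omega_t$ over the $t$ that are not good is $o(N)$. The Cauchy–Schwarz inequality now gives
$$\sum_{t\text{ good}}\alpha_t^2\omega_t\ge\frac1m\Big(\sum_{t\text{ good}}\alpha_t\omega_t\Big)^2=(1-o(1))N\bar\alpha.\tag{21}$$

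Let $\mathcal K=\{k<m:u_k\le\sqrt{\bar\alpha}\}$. It contains $\mathcal I_t$ for every good $t$. Take expectations in (18), and keep only the terms with $1\le n\le N-\ell$ and $k\in\mathcal K$. By (19) and $\mu_k\le Cu_k$,
$$E\|Q_0^m-Q_0^*\|\ge\sum_{k\in\mathcal K}\alpha_k\omega_k\mu_k-C\ell\sqrt{\bar\alpha}-o(1).$$
On $\mathcal K$ we have $u_k^{5/4}\le\bar\alpha^{1/8}u_k$. So Proposition 4 and (20) give
$$E\|Q_0^m-Q_0^*\|\ge\sum_l\kappa_l\sum_{k\in\mathcal K}\alpha_k\omega_kv_l(k)-o(N\bar\alpha).\tag{22}$$

Let $q_l(t,k)$ be the probability of exactly $l$ marks strictly between $t$ and $k$. Then $v_l(k)=\sum_{t<k}\alpha_t^2q_l(t,k)^2$, and
$$\sum_{k\in\mathcal K}\alpha_k\omega_kv_l(k)\ge\sum_{t\text{ good}}\alpha_t^2\omega_t\sum_{k\in\mathcal I_t,\ k>t}\alpha_kq_l(t,k)^2.$$
For good $t$, Le Cam's inequality gives $|q_l(t,k)-\phi_l(\tau_k-\tau_{t+1})|\le\sqrt{\bar\alpha}$. Up to $o(1)$, the inner sum is then a Riemann sum of mesh at most $\bar\alpha^{1/4}$. It equals $\int_0^R\phi_l^2+o(1)$, uniformly in $t$.

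Insert this and (21) into (22), for finitely many $l$. Letting $R$ and the number of terms tend to infinity proves (a). The final statement follows because a shorter step-size sequence can be padded with zeros. ∎

For comparison, apply DP to the empirical model built from the same samples. That is, set $\tilde V_N=g_{\mathrm T}$ and
$$\tilde Q_n(x)=\frac1m\sum_{k<m}\big(g_n(x,\eta_n^k(x))+\tilde V_{n+1}(\eta_n^k(x))\big).$$

**Proposition 5.** $E\|\tilde Q_0-Q_0^*\|\le C(N/m+\sqrt{N/m})$.

*Proof.* Put $y_n=\tilde Q_n-Q_n^*$ and $y_N=0$. Lemma 1 gives $[y_n]_2\le C/\sqrt m+\theta^{1/2}[y_{n+1}]_2$, so $[y_n]_2\le C/\sqrt m$.

Let $\Gamma_n(i)=\tilde Q_n(i,\pi_n^*(i))-\tilde V_n(i)$. It is at most $\operatorname{sp}(y_n)$, and it vanishes unless two entries of $Q_n^*(i,\cdot)$ are within $\operatorname{sp}(y_n)$. As $y_n$ is $\mathcal F_n$-measurable, $E\|\Gamma_n\|\le C/m$.

The computation in Proposition 2 gives $\langle\nu_0,V_0^*-\tilde V_0\rangle=\sum_n\langle\nu_n,\Gamma_n\rangle-W$. Here $W$ is a sum of $Nm$ uncorrelated centred terms, each of variance $O(m^{-2})$. ∎

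Throughout the range of accuracies in Theorem 3, optimally tuned Q-learning thus needs at least a constant times $N$ as many samples as DP on the empirical model.

## 6 Application to the Greedy Policy

Let $\pi^m$ be the greedy policy of $Q^m$, and let $J^m(i)$ be its expected cost from state $i$ in the given MDP.

**Theorem 4.**

(a) Under Assumption 1, $E[J^m(i)-V_0^*(i)]\le CN\sqrt{u_m}$ for all step-sizes.

(b) Let Assumption 2 also hold, and use a constant step-size $\alpha\to0$. Uniformly in $N$ and in $m\ge(\gamma\alpha)^{-1}\ln(1/\alpha)$,
$$E[J^m(i)-V_0^*(i)]=(\kappa+o(1))N\alpha+O(1).$$

*Proof.* At stage $n$, the greedy action exceeds the minimum of $Q_n^*(i,\cdot)$ by at most $\operatorname{sp}(Q_n^m-Q_n^*)$. Summing and using Lemma 2 proves (a).

For (b), we have $u_m\le C\alpha$, and $\mu_m=(\kappa+o(1))\alpha$ by (10) and Theorem 2. Let $\hat\pi_n$ be greedy for $\hat Q_n^m$, or equivalently for $\bar Q_n+y$ with $y=y_n^m/(1-\beta_m)$. Let $U_n$ be the cost-to-go of $\hat\pi$ minus that of $\bar\pi$, both with terminal cost $\bar V_N$. Then
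$$U_n(i)=G_n(y)(i)+P_nU_{n+1}(i,\hat\pi_n(i)),\qquad U_N=0.$$
Lemmas 1 and 4 give $[U_n]_2\le C\alpha^{3/4}$. Moreover,
$$\big|\langle d_n,U_n\rangle-\langle d_n,G_n(y)\rangle-\langle d_{n+1},U_{n+1}\rangle\big|\le\mathbf 1\{\hat\pi_n\ne\bar\pi_n\}\operatorname{sp}(U_{n+1}).$$
Conditioning on $\mathcal F_n$ bounds the mean of the right side by $C[y]_2[U_{n+1}]_2\le C\alpha^{5/4}$. By Lemma 4 and (15),
$$EU_0(i)=N\mu_m+O(N\alpha^{5/4})+O(1).$$

Restoring the terminal cost $g_{\mathrm T}$ changes the cost of $\hat\pi$ and the optimal cost by $O(1)$ in mean. Replacing $\hat\pi$ by $\pi^m$ changes the cost by at most
$$\sum_n\mathbf 1\{\pi_n^m\ne\hat\pi_n\}\big(g_{\max}+\operatorname{sp}(\hat J_{n+1})\big),$$
where $\hat J$ is the cost-to-go of $\hat\pi$. Lemma 1 gives $[\hat J_n]_2\le C$. By (6), (12) and the Cauchy–Schwarz inequality, this sum has bounded mean. ∎

We note two consequences.

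**The optimal cost is a midpoint.** For a small constant step-size and large $m$, Theorems 1 and 2 give $E[V_0^*(i)-V_0^m(i)]=(\kappa+o(1))N\alpha+O(1)$. This is the same expression as in Theorem 4(b). In expectation and to leading order, the optimal cost therefore lies halfway between the learnt value and the cost of the learnt policy. Both of these can be estimated without the model.

**The policy can be learnt exponentially sooner than the values.** The step-size printed in [1] is $\lceil10/(m+1)\rceil$, which equals $1$ for $m\ge9$. We read it as $\alpha_m=1/\lceil(m+1)/10\rceil$, which satisfies the conditions used there. For this sequence $\sum_k\alpha_k^{3/2}<\infty$, so Theorem 1 and Chebyshev's inequality for the number of marks give
$$EQ_0^m(x)=\lambda_0\min\{N,\,10\ln m\}+O(\sqrt N).$$
If $\lambda_0>0$, reaching half of the optimal value in mean takes $e^{N/20+O(\sqrt N)}$ iterations. On the other hand $u_m\le Cm^{-c}$, so the loss per stage of the greedy policy decays polynomially in $m$, uniformly in $N$.

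## 7 Conclusions and Future Work

We obtained the learning curve of finite horizon Q-learning on random MDPs, with an error independent of the horizon. We also found its sample complexity over all step-size sequences, including the leading constant.

The analysis has three main limits. The step-sizes are deterministic and common to all entries, as in [1]. The constants in the error terms may be exponentially large in the number of state-action pairs. Theorem 3 does not cover accuracies that tend to zero with $N$, where the noise term $W$ must also be analysed. It would be interesting to remove these limits, and to treat asynchronous updates and storage problems that do not satisfy Assumption 1.
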